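\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\copos}[1]{\mathcal{COP}^{#1}}
\newcommand{\Par}[2]{\mathcal{K}_{#1}^{(#2)}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator\st{st}
\DeclareMathOperator\diag{diag}

\begin{document}

\title{On the limits of diagonal scaling in semi-definite relaxations of the copositive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Every $5 \times 5$ copositive matrix with positive diagonal enters the Parrilo cone $\Par{5}{1}$ when it is scaled to unit diagonal. Hildebrand and Afonin showed that this fails in order 6. We show that in order 6 no other choice of scaling repairs the test, at any fixed level of the Parrilo hierarchy. For an explicit family $A_s$, $0 < s \leq \frac12$, of extreme copositive matrices with unit diagonal, the least level containing some diagonal scaling of $A_s$ lies between $\frac13 s^{-1/2}$ and $35\,s^{-1/2}$. The lower bound also holds near $A_s$, and hence for some strictly copositive matrices. The same matrices have a quadratic but no linear sum of squares multiplier, and order 6 is the smallest in which a linear one can fail to exist. For $n \geq 156$ we prove that no spectrahedral shadow inside the $n \times n$ copositive cone contains a scaling of every strictly copositive matrix.
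\end{abstract}

\section{Introduction}

A real symmetric $n \times n$ matrix $A$ is \emph{copositive} if the form $x^TAx$ is nonnegative on $\RR_+^n$, and \emph{strictly copositive} if this form is positive on $\RR_+^n \setminus \{0\}$. In computations the cone $\copos{n}$ of copositive matrices is usually replaced by a semi-definite inner relaxation. The standard choice is the Parrilo cone $\Par{n}{r}$ of level $r$ \cite{Parrilo,dKP}. It consists of the matrices $A$ for which $(\sum_i z_i^2)^r \sum_{i,j} A_{ij}z_i^2z_j^2$ is a sum of squares.

By a \emph{scaling} of $A$ we mean a matrix $DAD$ with $D$ diagonal and positive definite. Scaling preserves copositivity, but in general not membership in $\Par{n}{r}$. Dickinson, D\"ur, Gijben and Hildebrand \cite{DDGH} showed that a bad scaling moves any matrix of $\copos{n} \setminus \Par{n}{0}$ out of any given level. They also showed that every matrix in $\copos{5}$ with unit diagonal lies in $\Par{5}{1}$. Thus in order 5 a good scaling makes one small relaxation exact. This is so although $\copos{5}$ is not a \emph{spectrahedral shadow}, i.e., an affine image of the solution set of a linear matrix inequality \cite{BKT}.

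Hildebrand and Afonin \cite{HA} reduced the classification \cite{AHD} of the exceptional extreme matrices of $\copos{6}$ to five essential components. In one of these they found a matrix with unit diagonal outside $\Par{6}{1}$. Their example excludes one scaling at one level. It leaves open whether the test can be saved by a better scaling, by a higher level, or by a different relaxation.

The obstructions known to us which apply to all scalings come from direct sums with the $5 \times 5$ Horn matrix $H$, or from larger matrices. Laurent and Vargas \cite{LV} proved that $H \oplus 0$ and $H \oplus \left(\begin{smallmatrix} 1 & -1 \\ -1 & 1 \end{smallmatrix}\right)$ lie in no Parrilo cone, and their proof covers the scalings of these matrices. However, both are boundary points of the copositive cone, and both are certified at level 1 once $\sum_i z_i^2$ is replaced by $\sum_i d_iz_i^2$ with some weights $d_i$ equal to zero. To exclude such weights too, one can apply their argument to $H \oplus H$, which has order 10. This is also the smallest matrix for which Vargas, Vera and Dickinson \cite[Section 3.2]{VVD} show that level 1 fails for all weights. For circulant matrices of order 6, a numerical search by Keren \cite[Section VI]{Keren} found no copositive matrix outside $\Par{6}{1}$.

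In this paper we show that free choice of the weights fails already in order 6, and at every level. Our examples lie on the common boundary of the essential components 13.1 and 13.2 of \cite{HA}, where the zeros of the matrix form a closed hexagon. In Section \ref{sec:hex} we prove that no weights certify these matrices at level 1, whereas a multiplier of degree two in the $z_i^2$ does (Theorem \ref{th:multiplier}). One of them is a multiple of the circulant matrix with first row $(16,-12,2,9,2,-12)$. In Section \ref{sec:level} we take a one-parameter subfamily $A_s$ and determine, up to a constant factor, the least level which contains a scaling of $A_s$. It is of order $s^{-1/2}$ (Theorem \ref{th:level}). Consequently, for all $n \geq 6$ and all $r$ some strictly copositive matrix has no scaling in $\Par{n}{r}$ (Corollary \ref{cor:level}).

In Section \ref{sec:shadow} we allow the relaxation to be an arbitrary spectrahedral shadow contained in $\copos{n}$. For $n \geq 156$ we show that it still misses all scalings of some strictly copositive matrix (Theorem \ref{th:shadow}). The proof extends the obstruction of Scheiderer \cite{Scheiderer} and of Bodirsky, Kummer and Thom \cite{BKT} to relaxations which depend on parameters. For arbitrary shadows the orders $6 \leq n \leq 155$ remain open.

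\subsection{Notations and preliminaries}

We write $e_i$ for the unit vectors, ${\bf 1}$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $a \circ b$ for the entry-wise product. For an index set $I$ put $\pi_I(x) = \prod_{i \in I} x_i$. A \emph{zero} of a copositive matrix $A$ is a non-zero vector $u \geq 0$ with $u^TAu = 0$. The Horn matrix $H \in \copos{5}$ has entries $H_{ij} = -1$ if $j \equiv i \pm 1 \pmod 5$, and $H_{ij} = 1$ otherwise.

Let $\T_m$ be the cone of forms $q(x)$ of degree $m$ such that $q(z \circ z)$ is a sum of squares. This cone is closed, contains all squares and all forms with nonnegative coefficients of degree $m$, and satisfies $\T_k \cdot \T_m \subset \T_{k+m}$. By \cite[Proposition 9]{ZVP} its elements are exactly the forms
\begin{equation} \label{decomp}
q(x) = \sum_I \pi_I(x)\,\|g_I(x)\|^2,
\end{equation}
where $I$ runs over the index sets with $m - |I|$ even and nonnegative, and $g_I$ is a vector of forms of degree $(m - |I|)/2$.

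A \emph{multiplier} of degree $k$ for $A$ is a non-zero form $p \in \T_k$ with $p(x) \cdot x^TAx \in \T_{k+2}$. A matrix which has a multiplier is copositive. We have $A \in \Par{n}{r}$ if and only if $({\bf 1}^Tx)^r$ is a multiplier for $A$. Substituting $D^{-1}x$ for $x$ shows that $DAD \in \Par{n}{r}$ if and only if $(d^Tx)^r$ is a multiplier for $A$, where $d = D^{-1}{\bf 1}$. We also admit vanishing weights.

\begin{definition}
The \emph{scaled level} $\lambda(A)$ is the least $r$ such that $(d^Tx)^r$ is a multiplier for $A$ for some non-zero $d \geq 0$. If there is no such $r$, then $\lambda(A) = \infty$.
\end{definition}

Thus if $\lambda(A) > r$, then no scaling of $A$ lies in $\Par{n}{r}$.

\begin{lemma} \label{lem:closed}
For every $r$ the set $\{A \mid \lambda(A) \leq r\}$ is closed. Repeating a row and the corresponding column of $A$ does not decrease $\lambda(A)$.
\end{lemma}

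\begin{proof}
The inequality $\lambda(A) \leq r$ means that $(d^Tx)^r\,x^TAx \in \T_{r+2}$ for some $d$ in the standard simplex. The simplex is compact and $\T_{r+2}$ is closed, which gives the first claim. For the second, note that the enlarged matrix has two principal submatrices equal to $A$, and their index sets cover all indices. A non-zero weight vector is non-zero on one of these sets, and we put the remaining variable equal to zero.
\end{proof}

Together with \cite{DDGH} the lemma gives $\lambda \leq 1$ on $\copos{n}$ for $n \leq 5$, as observed in \cite[Corollary 3.5]{VVD}.

\section{Multipliers of hexagonal extreme matrices} \label{sec:hex}

In this section we describe a three-parameter family of extreme matrices of $\copos{6}$ and find the least degree of their multipliers.

Let $\phi_1,\phi_2,\phi_3 > 0$ with $\Theta = \phi_1+\phi_2+\phi_3 < \pi$. Extend these angles to all integer indices by $\phi_{j+3} = \phi_j$, and choose numbers $\theta_j$, $j \in \mathbb Z$, with $\theta_{j+1} - \theta_j = \phi_j$. Indices of vectors and matrices are read modulo 6. Since $\theta_{j+3} - \theta_j = \Theta$ for all $j$, the formula
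\[ A_{jk} = (-1)^{j-k}\cos(\theta_j - \theta_k), \qquad |j-k| \leq 3,
\]
defines a symmetric $6 \times 6$ matrix with unit diagonal. We call it \emph{hexagonal} and put $f(x) = x^TAx$. It is invariant under the index shift $j \mapsto j+3$. Equal angles with cosine $\frac34$ give $\frac{1}{16}$ times the circulant matrix from the introduction.

The hexagonal matrices are the matrices of case 13 of \cite{AHD}, as reproduced in \cite[Section 2]{HA}, for which all three non-strict inequalities between the six angles are equalities. By that classification they are copositive and extreme; see also \cite[Section 8]{Hildebrand17}. The three inequalities are linearly independent, so a small perturbation of the six angles makes them strict in any prescribed directions. Hence every hexagonal matrix lies in the closure of each of the essential components 13.1 and 13.2.

If $x$ is supported on four consecutive indices $m,\dots,m+3$, then $f(x) = |\sum_{k=m}^{m+3} (-1)^k e^{\im\theta_k}x_k|^2$. The nonnegative vectors
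\[ u^j = \sin\phi_j\, e_{j-1} + \sin(\phi_{j-1}+\phi_j)\, e_j + \sin\phi_{j-1}\, e_{j+1}
\]
satisfy
\begin{equation} \label{recurrence}
\sum_{k=j-1}^{j+1} (-1)^k e^{\im\theta_k}u^j_k = 0.
\end{equation}
Therefore $f$ vanishes on the span of $u^j$ and $u^{j+1}$ for every $j$. The six segments $[u^j,u^{j+1}]$ form the hexagon of zeros. Following the method of \cite[Section 4]{HA}, we use them to determine all possible certificates of degree one.

\begin{lemma} \label{lem:linear}
A hexagonal matrix has no multiplier of degree $0$ or $1$.
\end{lemma}

\begin{proof}
A multiplier of degree 0 yields one of degree 1. So suppose that $d \geq 0$ and
\[ (d^Tx) f(x) = \sum_i x_i \cdot x^TM^ix + \sum_{i<j<k} m_{ijk}x_ix_jx_k, \qquad M^i \succeq 0,\quad m_{ijk} \geq 0.
\]
At a zero $u$ every summand vanishes, so $M^iu = 0$ whenever $u_i > 0$. This applies to the interior points of the segments $[u^j,u^{j+1}]$ with $i-2 \leq j \leq i+1$. Hence every vector $v$ in the range of $M^i$ is orthogonal to $u^{i-2},\dots,u^{i+2}$.

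These five conditions form a three-term recurrence for $v_{i-3},\dots,v_{i+3}$. By \eqref{recurrence} its general solution is
\[ v_k = (-1)^{k-i}\big(\alpha\cos(\theta_k-\theta_i) + \beta\sin(\theta_k-\theta_i)\big), \qquad |k-i| \leq 3.
\]
But $v_{i-3}$ and $v_{i+3}$ are the same entry, so $\beta\sin\Theta = 0$ and $v = \alpha Ae_i$. Comparing the coefficients of $x_i^3$ now gives $x^TM^ix = d_i(Ax)_i^2$. For $j \neq i$ the coefficients of $x_i^2x_j$ give
\[ d_j + 2d_iA_{ij} = 2d_iA_{ij} + d_jA_{ij}^2.
\]
With $i = j+1$ this reads $d_j\sin^2\phi_j = 0$. Thus $d = 0$.
\end{proof}

We turn to degree two. For quartic forms we write $q \dom q'$ if $q - q' \in \T_4$, and we abbreviate
\begin{gather*}
s_m = \sin\phi_m, \qquad t_m = \sin(\Theta - \phi_m), \\
X_m = x_mx_{m+1}x_{m+3}x_{m+4}, \qquad Y_m = x_{m-1}x_mx_{m+1}x_{m+3}.
\end{gather*}
Note that $s_m,t_m,X_m$ have period 3 in $m$.

\begin{lemma} \label{lem:products}
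For every $m$ we have
\begin{align}
x_mx_{m+1}f &\dom 4\sin\Theta\,(s_{m+1}Y_{m+1} + s_{m-1}Y_m - t_mX_m), \label{prod1} \\
x_mx_{m+2}f &\dom -4\sin\Theta\; t_mY_{m+3}, \label{prod2} \\
x_{m-1}x_{m+1}f &\dom -4\sin\Theta\; t_mY_{m-2}, \label{prod3} \\
x_mx_{m+3}f &\dom 4\big(s_mt_mX_m + s_{m-1}t_{m-1}X_{m-1} - s_{m-1}s_m(Y_m + Y_{m+3})\big). \label{prod4}
\end{align}
\end{lemma}

\begin{proof}
Consider the positive semi-definite quadratic forms
\[ P_m = \Big|\sum_{k=m-2}^{m+3} (-1)^ke^{\im\theta_k}x_k\Big|^2, \qquad P'_m = \Big|\sum_{k=m-2}^{m+3} (-1)^ke^{\im|\theta_k-\theta_m|}x_k\Big|^2.
\]
The form $P_m$ agrees with $f$ except at the three pairs of summation indices which differ by more than 3. The form $P'_m$ agrees with $f$ except at the four pairs in $\{m-2,m-1\} \times \{m+1,m+2\}$. Applying $\cos(\alpha-\beta) - \cos(\alpha+\beta) = 2\sin\alpha\sin\beta$ at these pairs, we get
\begin{align*}
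f - P_m &= 4\sin\Theta\,(s_{m+1}x_{m-2}x_{m+2} + s_{m-1}x_{m-1}x_{m+3} - t_mx_{m-2}x_{m+3}), \\
f - P'_m &= 4s_mt_m\,x_{m-2}x_{m+1} + 4s_{m-1}t_{m-1}\,x_{m-1}x_{m+2} \\
&\qquad - 4s_{m-1}s_m(x_{m-1}x_{m+1} + x_{m-2}x_{m+2}).
\end{align*}
Multiplying the first identity by $x_mx_{m+1}$ gives \eqref{prod1}. Multiplying it by $x_mx_{m+2}$ or $x_{m-1}x_{m+1}$ and dropping the terms with positive coefficients gives \eqref{prod2} and \eqref{prod3}. Multiplying the second identity by $x_mx_{m+3}$ gives \eqref{prod4}.
\end{proof}

Now define
\begin{equation} \label{pdef}
p = \sum_{m=1}^6 \Big(\frac{s_m}{\sin\Theta}\,x_mx_{m+1} + \frac34\,x_mx_{m+3}\Big).
\end{equation}
When \eqref{prod1} and \eqref{prod4} are summed with these weights, the terms $s_{m-1}s_mY_m$ receive the coefficient $8 - 6$ and the terms $s_mt_mX_m$ the coefficient $-4+6$. Hence
\begin{equation} \label{slack}
pf \dom \rho := 2\sum_{m=1}^6 (s_{m-1}s_mY_m + s_mt_mX_m) \dom 0.
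\end{equation}
Together with Lemmas \ref{lem:closed} and \ref{lem:linear} this proves the first theorem.

\begin{theorem} \label{th:multiplier}
The least degree of a multiplier for a hexagonal matrix equals $2$, and it is attained by \eqref{pdef}. In particular, every matrix in $\copos{n}$ has a multiplier of degree $1$ if and only if $n \leq 5$. \qed
\end{theorem}

\section{Scalings of hexagonal matrices and the Parrilo cones $\Par{6}{r}$} \label{sec:level}

The multiplier \eqref{pdef} is not a power of a linear form. In this section we show that such powers may need arbitrarily high degree.

Let $0 < s \leq \frac12$, $\psi = \arcsin s$ and $c = \cos\psi$. The angles $\phi_1 = \phi_2 = \psi$, $\phi_3 = \frac{\pi}{2} - \psi$ give the hexagonal matrix
\begin{equation} \label{As}
A_s = \begin{pmatrix}
1 & -c & 1-2s^2 & s & 0 & -s \\
-c & 1 & -c & 0 & s & 0 \\
1-2s^2 & -c & 1 & -s & 0 & s \\
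s & 0 & -s & 1 & -c & 1-2s^2 \\
0 & s & 0 & -c & 1 & -c \\
-s & 0 & s & 1-2s^2 & -c & 1
\end{pmatrix},
\end{equation}
and $f$ now denotes its quadratic form.

The plan for the lower bound is as follows. The matrix consists of two identical, weakly coupled blocks, and for any weights one block is at least as heavy as the other. At a vertex of the hexagon in the heavier block, the two adjacent edges force a certain derivative of the certificate to have norm 2. On two curves leading to the lighter block the certificate has size $O(\sqrt{s})$. Bernstein's inequality then bounds the degree from below. Recall that this inequality states $\max|h'| \leq k\max|h|$ for a trigonometric polynomial $h$ of degree at most $k$. It extends to vector-valued $h$ by taking scalar products with unit vectors.

\begin{lemma} \label{lem:lower}
If $d \geq 0$ is non-zero and $(d^Tx)^rf \in \T_{r+2}$, then $r + 1 \geq \frac{1}{2\sqrt{s}}$.
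\end{lemma}

\begin{proof}
We use the three zeros
\[ u^1 = e_1 + ce_2 + se_6, \qquad u := s^{-1}u^2 = e_1 + 2ce_2 + e_3, \qquad u^3 = ce_2 + e_3 + se_4.
\]
Since $A_s$ is invariant under $j \mapsto j+3$, and $d$ may be multiplied by a positive number, we can assume that
\begin{equation} \label{heavy}
d^Tu = 1 \geq d_4 + 2cd_5 + d_6.
\end{equation}
Write $(d^Tx)^rf$ in the form \eqref{decomp}. Let $G(x)$ be the vector obtained by stacking the vectors $\sqrt{\pi_I(x)}\,g_I(x)$ with $I \subset \{1,2,3\}$. Then
\begin{equation} \label{Gbound}
\|G(x)\|^2 \leq (d^Tx)^rf(x) \qquad \forall\ x \in \RR_+^6,
\end{equation}
with equality if $x_4 = x_5 = x_6 = 0$. The first three entries of $u$ are positive, so $G$ is defined and smooth in a neighbourhood of $u$ in $\RR^6$. Let $L$ be its derivative at $u$.

By \eqref{Gbound}, $G$ vanishes at $u + \tau u$, $u + \tau u^1$ and $u + \tau u^3$ for all $\tau \geq 0$. Hence $G(u) = 0$ and $Lu = Lu^1 = Lu^3 = 0$. From \eqref{As} we get $A_su = 2cs\,e_5$, and so $f(u + \tau(e_1-e_3)) = 4s^2\tau^2$. The equality case of \eqref{Gbound} then gives $\|L(e_1-e_3)\| = 2s$. Since $u^1 - u^3 = (e_1 - e_3) - s(e_4 - e_6)$, it follows that
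\begin{equation} \label{two}
\|L(e_4-e_6)\| = 2.
\end{equation}

Let $w$ be one of the vectors $e_4 + ce_5$ and $ce_5 + e_6$. Then $u^TA_sw = 2c^2s$ and $f(w) = s^2$, and $d^Tw \leq 1$ by \eqref{heavy}. On the curve $x(\tau) = u\cos^2\tau + w\sin^2\tau$ we therefore have $0 \leq d^Tx(\tau) \leq 1$ and
\[ f(x(\tau)) = \sin^2\tau\,(4c^2s\cos^2\tau + s^2\sin^2\tau) \leq 4s\sin^2\tau.
\]
For $I \subset \{1,2,3\}$ we have $g_I(u) = 0$. Hence $g_I(x(\tau)) = g_I(u + (w-u)\sin^2\tau)$ is a polynomial in $\sin^2\tau$ without constant term, of degree at most $(r+2-|I|)/2$. Stacking the vectors
\[ \sqrt{\pi_I(u)}\,\cos^{|I|}\tau\;\frac{g_I(x(\tau))}{\sin\tau}, \qquad I \subset \{1,2,3\},
\]
thus gives a trigonometric polynomial $h(\tau)$ of degree at most $r+1$.

Because $\pi_I(x(\tau)) = \pi_I(u)\cos^{2|I|}\tau$, the vectors $h(\tau)\sin\tau$ and $G(x(\tau))$ have the same norm for all $\tau$, and they coincide for $|\tau| < \frac{\pi}{2}$. The first fact and \eqref{Gbound} give $\|h(\tau)\| \leq 2\sqrt{s}$ for all $\tau$. The second gives $h'(0) = L(w-u) = Lw$. By Bernstein's inequality $\|Lw\| \leq 2(r+1)\sqrt{s}$. The two choices of $w$ differ by $e_4 - e_6$, so \eqref{two} yields $2 \leq 4(r+1)\sqrt{s}$.
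\end{proof}

This order of growth is attained without any scaling. To see it, we construct two quadratic multipliers and combine them into a power of ${\bf 1}^Tx$. The combination is in the spirit of the basic lemma of \cite{KMS}, and the Fej\'er kernel controls its degree.

\begin{lemma} \label{lem:upper}
We have $A_s \in \Par{6}{2k}$ for $k = \lceil \pi\sqrt{27/s}\,\rceil$.
\end{lemma}

\begin{proof}
For $A_s$ we have $s_1 = s_2 = s$, $s_3 = \sin\Theta = c$, $t_1 = t_2 = 1$ and $t_3 = 2sc$. The form $\rho$ in \eqref{slack} thus satisfies
\[ \tfrac2s\,\rho = 8(X_1+X_2) + 16c^2X_3 + 4c(Y_1+Y_3+Y_4+Y_6) + 4s(Y_2+Y_5).
\]
Lemma \ref{lem:products} gives
\begin{align*}
x_1x_2f &\dom -4cX_1, & x_1x_3f &\dom -4cY_4, & x_1x_4f &\dom -4sc(Y_1+Y_4), \\
x_2x_3f &\dom -4cX_2, & x_3x_5f &\dom -8sc^2Y_6, & x_2x_5f &\dom -4s^2(Y_2+Y_5), \\
x_3x_4f &\dom -8sc^2X_3, & x_2x_4f &\dom -8sc^2Y_1, & x_3x_6f &\dom -4sc(Y_3+Y_6).
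\end{align*}
In the middle column we used \eqref{prod2} with $m = 1,3$ and \eqref{prod3} with $m = 3$. Up to the shift $j \mapsto j+3$, which preserves $f$ and $\rho$, this list covers all pairs of distinct indices. Comparing coefficients and using $2sc \leq 1$, we get $x_ix_jf \dom -\frac2s\rho$. By \eqref{slack} this implies
\[ \big(x_ix_j + \tfrac2s\,p\big)f \in \T_4 \qquad \forall\ i \neq j.
\]

Put $\ell = {\bf 1}^Tx$. The form $\ell^2 - f$ is a combination of the monomials $x_ix_j$, $i \neq j$, with nonnegative coefficients whose sum is $36 - f({\bf 1}) \leq 36$. Since $f^2$ and $pf$ lie in $\T_4$, we obtain $(\ell^2 + \frac{72}{s}p)f \in \T_4$.

Next let $a = x_1+x_3+x_5$ and $b = x_2+x_4+x_6$. Every monomial of $p$ occurs in $ab$, and its coefficient in $p$ is at most $\frac32$. Hence $\frac38\ell^2 - p = \frac38(a-b)^2 + (\frac32ab - p) \in \T_2$. With $q = \frac83p$ and $\kappa = 27/s$ we have shown that
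\begin{equation} \label{four}
q,\ \ell^2 - q \in \T_2, \qquad qf,\ (\ell^2 + \kappa q)f \in \T_4.
\end{equation}

Let $\beta$ be the polynomial of degree $k-1$ defined by
\[ \beta(\sin^2\tau) = \frac{\sin^2k\tau}{k^2\sin^2\tau}.
\]
It is nonnegative on $[0,1]$, and $\beta(0) = 1$. We use the classical identity $k^2\sin^{-2}k\tau = \sum_{j=0}^{k-1}\sin^{-2}(\tau + j\pi/k)$. At least two of the arguments on its right-hand side are within distance $\pi/k$ of $\pi\mathbb Z$, so some term with $j \neq 0$ is at least $k^2/\pi^2 \geq \kappa$. It follows that $(1 + \kappa\xi)\beta(\xi) \leq 1$ for $\xi \in [0,1]$, with equality at $\xi = 0$. Therefore
\[ 1 = \xi\,\alpha(\xi) + (1+\kappa\xi)\,\beta(\xi),
\]
where $\alpha$ is again a polynomial of degree $k-1$ which is nonnegative on $[0,1]$.

By the Markov--Luk\'acs theorem, $\alpha$ and $\beta$ are sums of terms $\xi^i(1-\xi)^j\gamma(\xi)^2$ of degree at most $k-1$, with $i,j \in \{0,1\}$. By \eqref{four} the forms $\hat\alpha = \ell^{2k-2}\alpha(q/\ell^2)$ and $\hat\beta = \ell^{2k-2}\beta(q/\ell^2)$ then lie in $\T_{2k-2}$, and
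\[ \ell^{2k}f = \hat\alpha \cdot qf + \hat\beta \cdot (\ell^2+\kappa q)f \in \T_{2k+2}. \qedhere
\]
\end{proof}

In Lemma \ref{lem:upper} we have $2k < 2\pi\sqrt{27/s} + 2 < 35/\sqrt{s}$. By Lemma \ref{lem:linear} we have $\lambda(A_s) \geq 2$, so Lemma \ref{lem:lower} gives $\frac32\lambda(A_s) \geq \lambda(A_s) + 1 \geq \frac{1}{2\sqrt s}$. The two bounds combine as follows.

\begin{theorem} \label{th:level}
For $0 < s \leq \frac12$ the extreme copositive matrix \eqref{As} satisfies
\[ \frac{1}{3\sqrt{s}} \leq \lambda(A_s) \leq \frac{35}{\sqrt{s}}.
\]
No scaling of $A_s$ lies in $\Par{6}{r}$ if $r < \frac{1}{3\sqrt s}$, and $A_s$ itself lies in $\Par{6}{r}$ if $r \geq \frac{35}{\sqrt s}$. \qed
\end{theorem}

\begin{corollary} \label{cor:level}
Let $r \geq 0$. For every $n \geq 6$ there is a non-empty open set of strictly copositive matrices which have no scaling in $\Par{n}{r}$. For $n = 6$, each of the essential components 13.1 and 13.2 also has a non-empty relatively open subset of matrices without such a scaling.
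\end{corollary}

\begin{proof}
Choose $s$ with $\lambda(A_s) > r$, and enlarge $A_s$ to order $n$ by repeating rows and columns. The resulting matrix is copositive, and by Lemma \ref{lem:closed} we have $\lambda > r$ on an open neighbourhood of it. This neighbourhood meets the interior of $\copos{n}$. For $n = 6$ it also meets both components, because $A_s$ lies in their closures.
\end{proof}

\section{Scalings and arbitrary semi-definite relaxations} \label{sec:shadow}

In this section we replace the Parrilo cone by an arbitrary spectrahedral shadow $K \subset \copos{n}$. The family $A_s$ is of no use here. Indeed, adding \eqref{prod1} for $m = 3,6$ and \eqref{prod4} for $m = 1,3$ gives $(x_1+x_3)(x_4+x_6)f \dom 4s(X_1+X_2)$. Hence all $A_s$ have a common multiplier and lie in one such shadow.

We count parameters instead. Up to a constant factor, a scaling has $n-1$ parameters. We construct a matrix over a non-archimedean field which contains $n$ independently scaled copies of the Horn form, and show that each copy uses up one parameter.

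The first lemma is a version of the criterion of Scheiderer \cite{Scheiderer}; see also \cite{Fawzi}. For the standard facts on semi-algebraic sets and real closed fields used below we refer to \cite{BCR}.

\begin{lemma} \label{lem:factor}
Let $K \subset \copos{n}$ be a non-empty spectrahedral shadow. There is a semi-algebraic map $g: \RR_+^n \to \RR^N$ with the following property: for every $A \in K$ there is a matrix $C \in \RR^{N \times N}$ such that $x^TAx = \|Cg(x)\|^2$ for all $x \geq 0$.
\end{lemma}

\begin{proof}
Write $K = \{A(y) \mid M(y) \succeq 0\}$ with affine maps $A(\cdot)$ and $M(\cdot)$. After restricting $y$ to the affine hull of the feasible set and removing the common kernel of the matrices $M(y)$, we may assume that $M(y) \succ 0$ for some $y$. We also append a constant diagonal block $1$ to $M$.

For $x \geq 0$ the affine function $y \mapsto x^TA(y)x$ is nonnegative on the feasible set. By semi-definite duality it equals $y \mapsto \langle ZZ^T,M(y) \rangle$ for some square matrix $Z$. We can choose $Z = Z(x)$ as a semi-algebraic function of $x$. For feasible $y$, the value $x^TA(y)x$ is then the squared Frobenius norm of $M(y)^{1/2}Z(x)$. Let $g(x)$ be the vector of entries of $Z(x)$.
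\end{proof}

The next lemma reduces to the fact, due to \cite{BKT}, that no power substitution turns the Horn form into a sum of squares. We include a proof of this fact.

\begin{lemma} \label{lem:invariant}
Let $V$ be a finite-dimensional real vector space of semi-algebraic functions on $(0,\infty)^5$ which is invariant under the substitutions $y \mapsto a \circ y$, $a \in (0,\infty)^5$. Then $y^THy$ is not a sum of squares of elements of $V$.
\end{lemma}

\begin{proof}
The elements of a basis of $V$ are analytic near some common point. By invariance, all elements of $V$ are analytic everywhere. Since $V$ is closed under point-wise limits, the commuting operators $y_i\partial_i$ map $V$ into itself.

Let $\chi$ be the characteristic polynomial of $y_i\partial_i$ on $V$. Take $\varphi \in V$ and fix all variables except $y_i$. Then $\varphi$ has a convergent Puiseux expansion at $y_i = 0$. The equation $\chi(y_i\partial_i)\varphi = 0$ shows that all exponents in this expansion are roots of $\chi$. The expansion is hence finite, and by analyticity it is valid for all $y_i > 0$. So the product of the operators $y_i\partial_i - \mu$ over the distinct rational roots $\mu$ of $\chi$ vanishes on $V$. The operators $y_i\partial_i$ are therefore simultaneously diagonalizable with rational eigenvalues. This means that $V$ is spanned by monomials with rational exponents.

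Suppose that $y^THy$ is a sum of squares of elements of $V$. Substituting $y_i = z_i^k$ for a suitable $k$, we get a vector $G$ of Laurent polynomials with $\|G(z)\|^2 = \sum_{i,j}H_{ij}z_i^kz_j^k$. Terms of extreme degree cannot cancel in a sum of squares, so the entries of $G$ are forms of degree $k$.

Put all variables except $z_{i-1},z_i,z_{i+1}$ equal to zero, with indices modulo 5. Then $\|G\|^2 = (z_{i-1}^k - z_i^k + z_{i+1}^k)^2$. The form in parentheses defines an irreducible plane curve with infinitely many real points, so it divides each entry of the restricted vector $G$. The quotients are constants, and hence $G(e_{i+1}) = -G(e_i)$. Going around the 5-cycle gives $G(e_1) = 0$, which contradicts $\|G(e_1)\|^2 = 1$.
\end{proof}

Let $R \supset \RR$ be a real closed field. An element of $R$ is \emph{finite} if its absolute value is bounded by a real number. It then differs by an infinitesimal from a unique real number, its \emph{standard part} $\st$. Let $v$ be the natural valuation of $R$, so that $v(a) = v(b)$ if and only if $a/b$ and $b/a$ are finite. For every real closed field $F$ with $\RR \subset F \subset R$, the set $\Gamma_F$ of values of non-zero elements of $F$ is a vector space over $\mathbb Q$.

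Suppose that the values of $\delta_1,\dots,\delta_k \in R$ are linearly independent modulo $\Gamma_F$. Then the terms of a non-zero polynomial in the $\delta_i$ over $F$ have distinct values. One term hence dominates the others and determines the sign. In particular, the $\delta_i$ are algebraically independent over $F$. Applying this over $\RR$, we see that $\dim_{\mathbb Q}\Gamma_F$ is at most the transcendence degree of $F$ over $\RR$.

\begin{lemma} \label{lem:relative}
Let $\RR \subset F \subset R$ be real closed fields. Let $D = \diag(\delta_1,\dots,\delta_5)$, where the $\delta_i \in R$ are positive and their values are linearly independent modulo $\Gamma_F$. Let $B$ be a symmetric matrix with finite entries which are algebraic over $F(\delta_1,\dots,\delta_5)$, and suppose that $\st B = H$. Let $g: R_+^5 \to R^N$ be a semi-algebraic map defined over $F$. Then there is no $C \in R^{N \times N}$ such that $x^TDBDx = \|Cg(x)\|^2$ for all $x \in R_+^5$.
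\end{lemma}

\begin{proof}
Suppose that $C$ exists. By Tarski's transfer principle it then exists over the real closure of $F(\delta_1,\dots,\delta_5)$ in $R$, so we may assume that $R$ is this real closure.

For a real vector $a > 0$, the substitution $\delta_i \mapsto \delta_i/a_i$ is an automorphism of $F(\delta_1,\dots,\delta_5)$ over $F$. It changes neither the sign nor the value of any term of a polynomial, and so it preserves the order. It therefore extends to an automorphism $\sigma_a$ of $R$. This automorphism preserves finiteness and standard parts, and it commutes with $g$.

Call $b \in R^N$ \emph{admissible} if $b^Tg(D^{-1}y)$ is finite for all real vectors $y > 0$. For such $b$ and $y$ put
\[ \varphi_b(y) = \st\big(b^Tg(D^{-1}y)\big).
\]
The functions $\varphi_b$ form a real vector space $V$. We have $\|Cg(D^{-1}y)\|^2 = y^TBy$. Hence the rows of $C$ are admissible, and $y^THy$ is a sum of squares of elements of $V$. We reach a contradiction by checking the three assumptions of Lemma \ref{lem:invariant}.

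Any $N+1$ admissible vectors satisfy a linear relation over $R$ whose largest coefficient has absolute value 1. Its standard part is a non-trivial real relation between the corresponding functions. Thus $\dim V \leq N$.

Next, $\sigma_a\big(b^Tg(D^{-1}y)\big) = \sigma_a(b)^Tg\big(D^{-1}(a \circ y)\big)$. So if $b$ is admissible, then $\sigma_a(b)$ is admissible and $\varphi_{\sigma_a(b)}(a \circ y) = \varphi_b(y)$. Thus $V$ is invariant.

Finally, the real points of a semi-algebraic set over $R$ form a semi-algebraic set over $\RR$. To verify this known fact, normalize a non-zero polynomial over $R$ so that its largest coefficient has absolute value 1. It is then the sum of a real polynomial and a polynomial with infinitesimal coefficients and fewer terms. At a real point its sign is that of the first summand, unless this summand vanishes, in which case it is that of the second. The fact follows by induction on the number of terms. Since $\varphi_b(y) = \inf\{t \in \RR \mid b^Tg(D^{-1}y) < t\}$, the function $\varphi_b$ is semi-algebraic.
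\end{proof}

We now construct the matrix. Its building block is a $6 \times 6$ matrix with unit diagonal which carries a scaled Horn form on a hyperplane. Given positive infinitesimals $\delta = (\delta_1,\dots,\delta_5)$, put $D = \diag(\delta)$, $c_i = \sqrt{1-\delta_i^2}$ and $B_0 = (1-\delta_1)H + \delta_1I_5$. Let $Q(\delta)$ be the matrix of the form
\[ \Big(x_0 - \sum_{i=1}^5 c_ix_i\Big)^2 + x^TDB_0Dx, \qquad x = (x_1,\dots,x_5)^T.
\]
Since $B_0$ is strictly copositive with unit diagonal, so is $Q(\delta)$. On the hyperplane $x_0 = {\bf 1}^Tx$ the form equals $x^TDBDx$, where
\begin{equation} \label{Bdef}
B = B_0 + \eta\eta^T, \qquad \eta_i = \frac{1-c_i}{\delta_i} = \frac{\delta_i}{1+c_i}.
\end{equation}
The entries of $B$ are algebraic over $\RR(\delta)$, and $\st B = H$.

We arrange the blocks along the symplectic generalized quadrangle of order 5. Equip $\mathbb F_5^4$ with a non-degenerate alternating form. Call the one-dimensional subspaces \emph{points}, and the totally isotropic two-dimensional subspaces \emph{lines}. There are 156 points. Every line contains 6 points and every point lies on 6 lines, so there are also 156 lines. Two distinct points lie on at most one line. Pairwise collinear points span a totally isotropic subspace and hence lie on a common line.

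For every line $l$ take five positive infinitesimals $\delta^l = (\delta^l_1,\dots,\delta^l_5)$, such that all 780 values are linearly independent over $\mathbb Q$. For instance, adjoin them to $\RR$ one by one, each smaller than all positive elements of the field obtained so far, and let $R$ be the real closure. Let $A$ be the symmetric matrix over $R$, indexed by the points, which is defined as follows. Its principal submatrix on a line $l$ is $Q(\delta^l)$, for some fixed ordering of the points of $l$. For non-collinear points $i,j$ we put $A_{ij} = 1$. This is consistent because all blocks have unit diagonal.

The matrix $A$ is strictly copositive. Indeed, take a minimizer of $x^TAx$ on the standard simplex over $R$ with minimal support. If $i,j$ are not collinear, then $(e_i-e_j)^TA(e_i-e_j) = 0$, so the form is affine in the direction $e_i-e_j$. If both points were in the support, we could shrink it without increasing the form. Hence the support lies on a line, and the minimum is positive.

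Suppose now that a spectrahedral shadow $K \subset \copos{156}$ contains a scaling of every real strictly copositive matrix, and let $g$ be as in Lemma \ref{lem:factor}. Then for every real strictly copositive $A'$ there are a positive definite diagonal matrix $E$ and a matrix $C$ such that
\begin{equation} \label{certificate}
x^TA'x = \|Cg(Ex)\|^2 \qquad \forall\ x \geq 0.
\end{equation}
Replacing $x$ by $x/E_{11}$ and rescaling $C$, we may require $E_{11} = 1$. By the transfer principle the same statement holds over $R$, and we apply it to $A' = A$.

Let $F$ be the real closure in $R$ of the field generated over $\RR$ by the entries of $E$. Then $\dim_{\mathbb Q}\Gamma_F \leq 155$. For every line $l$ let $W_l$ be the rational span of $v(\delta^l_1),\dots,v(\delta^l_5)$. The sum of these 156 spaces is direct, so $W_l \cap \Gamma_F = \{0\}$ for at least one line $l$. For this line and $x \in R^5_+$, let $Px$ be the vector which equals $({\bf 1}^Tx,x)$ on $l$ and zero elsewhere. With $D$ and $B$ formed from $\delta^l$ as in \eqref{Bdef}, relation \eqref{certificate} gives
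\[ x^TDBDx = \|Cg(EPx)\|^2 \qquad \forall\ x \in R_+^5.
\]
The map $x \mapsto g(EPx)$ is semi-algebraic and defined over $F$. This contradicts Lemma \ref{lem:relative}, so no such $K$ exists.

If a shadow in $\copos{n}$ with $n > 156$ contained a scaling of every strictly copositive matrix, then so would its projection onto the leading $156 \times 156$ block. To see this, apply the assumption to direct sums with an identity matrix. This completes the proof of the last theorem.

\begin{theorem} \label{th:shadow}
Let $n \geq 156$ and let $K \subset \copos{n}$ be a spectrahedral shadow. Then there is a real strictly copositive $n \times n$ matrix none of whose scalings lies in $K$. \qed
\end{theorem}

For $n \leq 5$ the conclusion is false, as $K = \Par{n}{1}$ shows. For $6 \leq n \leq 155$ it holds for the Parrilo cones by Corollary \ref{cor:level}, but we do not know whether it holds for all spectrahedral shadows.

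\begin{thebibliography}{99}

\bibitem{AHD} A.~Afonin, R.~Hildebrand and P.~J.~C. Dickinson. The extreme rays of the $6 \times 6$ copositive cone. \emph{J. Global Optim.}, 79:153--190, 2021.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem{dKP} E.~de~Klerk and D.~V. Pasechnik. Approximation of the stability number of a graph via copositive programming. \emph{SIAM J. Optim.}, 12:875--892, 2002.

\bibitem{DDGH} P.~J.~C. Dickinson, M.~D\"ur, L.~Gijben and R.~Hildebrand. Scaling relationship between the copositive cone and Parrilo's first level approximation. \emph{Optim. Lett.}, 7:1669--1679, 2013.

\bibitem{Fawzi} H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3 \times 2$. \emph{Comm. Math. Phys.}, 386:1319--1335, 2021.

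\bibitem{Hildebrand17} R.~Hildebrand. Copositive matrices with circulant zero support set. \emph{Linear Algebra Appl.}, 514:1--46, 2017.

\bibitem{HA} R.~Hildebrand and A.~Afonin. On the structure of the $6 \times 6$ copositive cone. arXiv:2209.08039, 2022.

\bibitem{Keren} D.~Keren. Stationarity is not enough: tightness of the quantum mechanical bootstrap and the copositive cone. arXiv:2608.07047, 2026.

\bibitem{KMS} S.~Kuhlmann, M.~Marshall and N.~Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. \emph{Adv. Geom.}, 5:583--606, 2005.

\bibitem{LV} M.~Laurent and L.~F. Vargas. Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. arXiv:2109.12876, 2021.

\bibitem{Parrilo} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology, 2000.

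\bibitem{Scheiderer} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{VVD} L.~F. Vargas, J.~C. Vera and P.~J.~C. Dickinson. Low degree sum-of-squares bounds for the stability number: a copositive approach. arXiv:2509.04949, 2025.

\bibitem{ZVP} L.~F. Zuluaga, J.~Vera and J.~Pe\~na. LMI approximations for cones of positive semidefinite forms. \emph{SIAM J. Optim.}, 16:1076--1091, 2006.

\end{thebibliography}

\end{document}
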